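# How much real data keeps interacting linear models from diverging?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu, Reeves and Wenger represent generative models that learn from one another by $K$ fixed-design linear regressions. Each is refitted on its real data with weight $1-\alpha$ and on a shared synthetic pool with weight $\alpha$. They prove convergence for every $\alpha<1$ under an exact proportionality between the Gram matrices of the prompts and the real inputs. We determine how far this hypothesis can be relaxed. It cannot be dropped: two models in the plane can diverge exponentially at every $\alpha\in(0,1)$.

Suppose that the prompts are fixed and jointly span the feature space, and that each model's prompt Gram matrix lies between $a$ and $b$ times its real Gram matrix. We prove convergence whenever
$$\frac{1-\alpha}{\alpha}>\frac{(\sqrt b-\sqrt a)^2}{4}-\frac{(\sqrt b+\sqrt a)^2}{4K}.$$
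Under the reverse strict inequality, some design in dimension $K$ diverges exponentially. We also find the exact worst-case growth rate in dimension at least $K$. When the prompts change between generations, the first term alone is the sharp threshold for bounded prediction error over all $K$ and all dimensions.

## 1 Introduction

Keeping real data in the training set is the standard defense against model collapse. Vu et al. (2025) study this defense when several entities publish outputs to a common pool and retrain on it. Their theory treats each model as a linear regression, so the estimates follow a linear dynamical system with a transition matrix $\mathbf Q$. If the spectral radius $\rho(\mathbf Q)$ is below one, their Theorem 3 shows that the bias vanishes and the covariance converges. Their long-run efficiency calculations rest on this conclusion.

Their Lemma 1 verifies $\rho(\mathbf Q)<1$ when the Gram matrix of each entity's synthetic inputs, which we call its *prompts*, is exactly proportional to a suitable mixture of its private and public Gram matrices. Exact proportionality is a demanding assumption, since users choose the prompts. One might hope that it is only a convenience. Every model is well specified, every update is exact least squares, and no real data is discarded.

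**Contributions.** We show that some such assumption is necessary and find its exact worst-case tolerance. We work in the fixed-design model of Vu et al., in dimension $d$, and assume that the pooled prompts span the feature space. Specifically, we

- Construct systems in which every entity retains its real data and has exponentially growing error.
- Bound $\rho(\mathbf Q)$ under a given mismatch between prompts and real inputs, and show that the bound is exact when $d\ge K$.
- Derive the critical synthetic weight in closed form. For example, if the real data is all private and each entity's prompts are among its private inputs, it is $4K/(5K-1)$ for $d\ge K$.
- Bound the prediction error when the prompts vary over time, under a condition that cannot be improved uniformly in $K$ and $d$.

One consequence is that, for $d\ge K$, convergence at every $\alpha<1$ tolerates a relative mismatch of only about $4/\sqrt K$.

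## 2 Related Work

**Model collapse and its mitigation.** Repeated training on generated data can degrade a model (Shumailov et al., 2024). Mixing in or accumulating real data prevents this in several single-model settings (Bertrand et al., 2024; Gerstgrasser et al., 2024; Hardt, 2026). Barzilai and Shamir (2025) construct distribution families for which maximum likelihood collapses despite accumulation. Our examples use ordinary Gaussian regression, and their exponential growth requires at least two models.

**Interacting models.** The workflow, the matrix $\mathbf Q$ and the proportional case are due to Vu et al. (2025). Wu et al. (2026) allow general interaction graphs and, under regularity assumptions, characterize collapse through paths in the graph. We keep the graph complete and vary the features. Wei et al. (2026) give sufficient conditions for local stability of networks of likelihood models, using strong concavity and norms of cross-model sensitivities. Our model class is narrower, but our conditions come with matching counterexamples and allow singular private designs. Afonin and Karimireddy (2022) study a related loss of accuracy in repeated distillation between agents.

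**Matrix analysis.** Several of our ideas have classical precedents. Matrix-weighted combinations of convergent iterations, which need not converge themselves, are the subject of multisplitting theory (O'Leary and White, 1985). Our reduction to $2\times2$ matrices uses the idea behind the quadratic numerical range (Langer et al., 2001). The constant $(\sqrt b-\sqrt a)^2$ is familiar from the reverse inequalities of Shisha and Mond (1967). Condition (7) below has the form of Strang's (1962) criterion for positivity of a Jordan product. We prove the inequalities we need directly.

## 3 How Two Models Can Amplify Each Other's Errors

Take two entities in $\mathbb R^2$. The first has one real input $(1,-2)$ and one prompt $(1,0)$. The second has real input $(-2,1)$ and prompt $(0,1)$. Together, the real inputs identify the parameter. Let the true parameter be zero, and ignore noise for now.

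Suppose both published answers equal $c$. The first entity minimizes
$$(1-\alpha)(\vartheta_1-2\vartheta_2)^2+\tfrac{\alpha}{2}\big[(\vartheta_1-c)^2+(\vartheta_2-c)^2\big].$$
The solution is
$$\vartheta=c\,(1+\gamma,\;1-2\gamma),\qquad \gamma=\frac{2(1-\alpha)}{10-9\alpha}\in(0,\tfrac15).$$
This is closer to the truth than $(c,c)$. However, the entity publishes only its first coordinate, which has become worse. The second entity behaves symmetrically, so both new answers equal $(1+\gamma)c$.

The error therefore grows geometrically for every $\alpha\in(0,1)$. At $\alpha=1/2$, the factor is $13/11$ per generation.

## 4 Formalizing Stability of the Interactive Pipeline

**Notation.** Write $\operatorname{avg}=\frac1K\sum_{k=1}^K$ and $\|x\|_B^2=x^*Bx$, and let $\preceq$ denote the semidefinite order. Fix $K\ge2$, $\alpha\in(0,1)$ and $\beta\in(0,1]$, and set
$$L=K-1,\qquad r=\frac{1-\alpha}{\alpha},\qquad\bar\beta=1-\beta.$$

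**Training workflow.** We use the model of Vu et al. Entity $k$ has private features $\tilde X_k$, and all entities share public features $X_*$. Their Gram matrices are $\tilde S_k=\tilde X_k^\top\tilde X_k$ and $S_*=X_*^\top X_*$. Real labels are independent $\mathsf N(x^\top\theta,\sigma^2)$ variables, with $\theta\in\mathbb R^d$ and $\sigma>0$.

An entity's *real loss* is $\beta$ times its private sum of squared errors plus $\bar\beta$ times the public one. Its initial estimate $\hat\theta_{0k}$ is the minimum-norm minimizer of this loss.

At generation $t\ge1$, entity $k$ labels deterministic prompts $X_{tk}$ using $\hat\theta_{t-1,k}$ and fresh $\mathsf N(0,\sigma^2)$ noise. It then minimizes $1-\alpha$ times its real loss plus $\alpha/K$ times the sum of squared errors on all the new synthetic data. Put
$$R_k=\beta\tilde S_k+\bar\beta S_*,\qquad A_k=rR_k,\qquad S_{tk}=X_{tk}^\top X_{tk},\qquad \bar S_t=\operatorname{avg}S_{tk}.$$
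We assume $\bar S_t\succ0$ throughout.

By the normal equations, the errors $\varepsilon_{tk}=\hat\theta_{tk}-\theta$ satisfy
$$\varepsilon_{tk}=(A_k+\bar S_t)^{-1}\Big(\frac1K\sum_jS_{tj}\varepsilon_{t-1,j}+r\xi_k+\eta_t\Big).\tag{1}$$
Here $\xi_k$ is a centered function of the real-label noise, with covariance $\sigma^2(\beta^2\tilde S_k+\bar\beta^2S_*)\preceq\sigma^2R_k$. The vectors $\eta_t\sim\mathsf N(0,\sigma^2\bar S_t/K)$ are independent of one another and of the real data. The transition matrix is
$$\mathbf Q_t=(\mathbf A+I_K\otimes\bar S_t)^{-1}\Pi\,\mathbf S_t,$$
where $\mathbf A=\operatorname{diag}(A_k)$, $\mathbf S_t=\operatorname{diag}(S_{tk})$ and $\Pi=\frac1K\mathbf 1\mathbf 1^\top\otimes I_d$. We measure prediction error on the real inputs by
$$\mathcal E_t=\operatorname{avg}\mathbb E\|\varepsilon_{tk}\|_{R_k}^2.$$

**Stable and divergent designs.** Except in Theorem 4, the prompts do not depend on $t$, and we drop that index. A *design* is a tuple $(A_k,S_k)_{k\le K}$ of positive semidefinite matrices with $\bar S\succ0$. It is *stable* if $\rho(\mathbf Q)<1$ and *divergent* if $\rho(\mathbf Q)>1$.

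Every design arises in the workflow, by taking $S_*=0$ and $\tilde S_k=A_k/(r\beta)$. If all $A_k\succeq r\bar\beta\bar S$, it also arises from
$$S_*=\bar S,\qquad \tilde S_k=(A_k-r\bar\beta\bar S)/(r\beta).\tag{2}$$

## 5 Theory

All proofs are in the appendix. We first record that divergence affects every entity and needs no special initialization.

**Lemma 1.** *For a divergent design there is $c>0$ such that $\mathbb E\|\varepsilon_{tk}\|^2\ge c\,\rho(\mathbf Q)^{2t}$ for all $k$ and $t\ge1$. If $S_k\preceq bR_k$ for some $b$ and all $k$, a bound of the same form holds for $\mathcal E_t$.*

**The worst-case growth rate.** We allow the real data to consist of a common part and a part comparable to each entity's prompts. Fix $0\le m\le M<\infty$ and $\ell\ge0$. Consider designs for which some matrix $D\succeq\ell\bar S$ satisfies
$$mS_k\preceq A_k-D\preceq MS_k\qquad\text{for all }k.\tag{3}$$
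Set $u=1+\ell$. For $j\in\{m,M\}$ and $\rho\ge1/(u+m)$, define
$$g_j=\rho(u+Kj)-1,\qquad h_j=(u+Lj)\big(\rho(u+j)-1\big),$$
$$\Phi(\rho)=2\sqrt u\,\Big(\sqrt{g_mh_M}+\sqrt{g_Mh_m}\Big).$$
The function $\Phi$ is continuous, strictly increasing and unbounded.

> **Theorem 1.** Every design satisfying (3) has $\rho(\mathbf Q)\le\rho_\star$, where
> $$\rho_\star=\min\Big\{\rho\ge\tfrac1{u+m}:\ \Phi(\rho)\ge L(M-m)\Big\}.$$
> If $d\ge K$, equality holds for a design satisfying (3) with $D=\ell\bar S$.

Lemma 1 of Vu et al. assumes $\gamma S_k=\lambda\tilde S_k+(1-\lambda)S_*$ with $\gamma>0$ and $0<\beta\le\lambda\le1$. This is the case $m=M=r\beta\gamma/\lambda$, $\ell=0$ and $D=r(1-\beta/\lambda)S_*$. For full-rank $\bar S$, we recover their conclusion with the rate $\rho(\mathbf Q)\le1/(1+m)$.

Without the upper constraint in (3), the formula simplifies, and we can also track the dimension.

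> **Theorem 2.** Let $m,\ell\ge0$, $u=1+\ell$ and $n=\min(K,d)$. Every design with $A_k\succeq mS_k+\ell\bar S$ for all $k$ satisfies
> $$\rho(\mathbf Q)\le\rho_\infty:=\frac{1+\sqrt{n\,(1+(n-1)m/u)}}{2(u+nm)}.\tag{4}$$
> If $d\ge K$, or if $d$ divides $K$, then $\rho_\infty$ is the supremum over these designs.

The number $\rho_\infty$ is the positive root of $4u\rho\,(\rho(u+nm)-1)=n-1$. It is therefore below one exactly when
$$4(1+\ell)(\ell+nm)>n-1,\tag{5}$$
and above one under the reverse strict inequality.

The two kinds of real data protect the system differently. Data covering an entity's own prompts suffices at strength $m=1/4$, for every $n$. Data covering only the pooled prompts needs strength $\ell>(\sqrt n-1)/2$.

**The critical weight on real data.** Solving $\rho_\star=1$ gives our main result.

> **Theorem 3.** Let $0\le a\le b$ with $b>0$, and set
> $$r_K=\frac{(\sqrt b-\sqrt a)^2}{4}-\frac{(\sqrt b+\sqrt a)^2}{4K}.\tag{6}$$
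> Consider designs with $aR_k\preceq S_k\preceq bR_k$ for all $k$.
>
> 1. If $(1-\alpha)/\alpha>r_K$, all of them are stable, in every dimension.
> 2. If $(1-\alpha)/\alpha<r_K$, one of them is divergent in each dimension $d\ge K$.

For $a>0$ and $d\ge K$, the whole class is thus stable at every $\alpha\in(0,1)$ if and only if
$$\big(\sqrt{b/a}-1\big)\big(\sqrt K-1\big)\le2.\tag{7}$$
The permitted ratio $b/a$ is $9$ for four entities, $4$ for nine entities, and $1+4/\sqrt K+O(1/K)$ in general. No fixed ratio above one works for all $K$.

**Changing prompts.** A product of stable matrices can be unstable, so changing prompts need a separate argument. A common Lyapunov function shows that the limit of (6) still suffices. For $x=(x_1,\dots,x_K)$, write $\|x\|_R^2=\operatorname{avg}\|x_k\|_{R_k}^2$.

> **Theorem 4.** With $a,b$ as above, suppose $aR_k\preceq S_{tk}\preceq bR_k$ for all $t,k$, and $r>(\sqrt b-\sqrt a)^2/4$. Define $q\in(0,1)$ by
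> $$q^2=\frac{2b+(\sqrt b-\sqrt a)^2}{2b+4r}.$$
> Then, for all $t\ge s\ge0$ and all $x$,
> $$\|\mathbf Q_t\cdots\mathbf Q_{s+1}x\|_R\le\sqrt2\,q^{t-s}\|x\|_R,\qquad \mathcal E_t\le\frac{2\sigma^2d}{(1-q)^2}\Big(1+\frac1{4rK}\Big).$$
> If instead $r<(\sqrt b-\sqrt a)^2/4$, then for all sufficiently large $K$ and all $d\ge K$, some such design with fixed prompts has exponentially growing $\mathcal E_t$.

## 6 Evaluating the Thresholds

Table 1 evaluates the theory for four classes of designs. The first row follows from (6). The others follow from (5), with the divergent designs realized through (2).

**Table 1: Critical synthetic weights for fixed prompts and $d\ge K$.** *Below the critical value, every design in the class is stable. Above it, some design diverges.*

| Assumption | $\beta$ | Parameters | Critical $\alpha$ | Limit as $K\to\infty$ |
|---|---|---|---|---|
| $\frac12R_k\preceq S_k\preceq2R_k$ | any | $a=\frac12,\ b=2$ | $\min\{1,\frac{8K}{9K-9}\}$ | $8/9$ |
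| $S_k\preceq\tilde S_k$ | $1$ | $m=r,\ \ell=0$ | $\frac{4K}{5K-1}$ | $4/5$ |
| $S_k\preceq\tilde S_k,\ \bar S\preceq S_*$ | $\frac12$ | $m=\ell=r/2$ | $\sqrt{\frac{K+1}{2K}}$ | $1/\sqrt2$ |
| $\bar S\preceq S_*$ | $\frac12$ | $m=0,\ \ell=r/2$ | $1/\sqrt K$ | $0$ |

**Prompts taken from private data.** If an entity's prompts are a subset of its private inputs, then $S_k\preceq\tilde S_k$. Conversely, every such pair of Gram matrices arises this way. Use the rows of $S_k^{1/2}$ as prompts, and append the rows of $(\tilde S_k-S_k)^{1/2}$ to form the private inputs. Models can therefore diverge even when they answer only questions for which they hold real labels.

**Balanced weights.** Vu et al. report that $\alpha=\beta=1/2$ performs best in the small systems they examine. The last row of the table shows that this choice can diverge once $K\ge5$, even if $S_*=\bar S$.

For an integer example, take $K=d=9$, with the standard basis $e_1,\dots,e_9$ as public inputs. Give entity $k$ the prompt $3e_k$ and the private input $v_k=\mathbf 1-3e_k$. Then $\bar S=S_*=I$ and
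$$(A_k+I)^{-1}\mathbf 1=\tfrac23\big(\mathbf 1-\tfrac25v_k\big).$$
The $k$-th coordinate of this vector is $6/5$. Stacking the nine vectors gives an eigenvector of $\mathbf Q$ with eigenvalue $6/5$.

## 7 Discussion

**Limitations.** These are worst-case results for linear regression with deterministic features. They do not show that typical designs, or language models, diverge. For $d<K$, the guarantees of Theorems 1 and 3 hold but need not be sharp. For changing prompts and fixed $K$, we leave open the range between $r_K$ and its limit.

**Conclusions and future work.** The convergence guarantee of Vu et al. survives a limited mismatch between prompts and real inputs, and (6) gives its exact cost in real data when $d\ge K$. The obstruction is that a model can improve overall while worsening the predictions it publishes. It would be useful to know how often this happens in trained networks, and whether entities can prevent it by choosing their own mixing weights.

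## Appendix A: Proofs for results in Section 5

For a design, define the $d\times d$ matrix
$$T=\operatorname{avg}S_k(A_k+\bar S)^{-1}.$$
The matrix $\mathbf Q$ is the block column with entries $(A_k+\bar S)^{-1}$ times the block row with entries $S_k/K$. The product in the other order is $T$, so $\rho(T)=\rho(\mathbf Q)$.

An invertible change of feature coordinates conjugates $T$ and $\mathbf Q$. It preserves all our semidefinite hypotheses and the prediction errors.

### A.1 Proof of Lemma 1

Put $f_t=\operatorname{avg}S_k\varepsilon_{t-1,k}+\eta_t$. By (1),
$$\varepsilon_{tk}=(A_k+\bar S)^{-1}(f_t+r\xi_k).$$
Both $f_1-\eta_1$ and $f_{t+1}-Tf_t-\eta_{t+1}$ depend only on the real data. Conditional on that data,
$$\operatorname{Cov}(f_t)=\frac{\sigma^2}{K}\sum_{i=0}^{t-1}T^i\bar S(T^i)^\top.$$
The term with index $i$ has trace at least $(\sigma^2/K)\lambda_{\min}(\bar S)\rho(T)^{2i}$. Since $(A_k+\bar S)^{-1}$ is invertible, the first claim follows.

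The conditional covariance of $f_{t+1}-\eta_{t+1}=\operatorname{avg}S_k\varepsilon_{tk}$ is the same sum taken over $1\le i\le t$. If $S_k\preceq bR_k$, this vector has squared norm at most $b\max_k\|S_k\|\cdot\operatorname{avg}\|\varepsilon_{tk}\|_{R_k}^2$. This gives the second claim. ∎

### A.2 Proof of Theorem 1

The number of entities enters the upper bound through one inequality.

**Lemma 2.** *If $y_1,\dots,y_K\in\mathbb C^d$ sum to zero, then $\sum_k\|y_k\|_{S_k}^2\le L\sum_k\|y_k\|_{\bar S}^2$.*

*Proof.* Since $y_j=-\sum_{k\ne j}y_k$, Cauchy–Schwarz gives $\|y_j\|_{S_j}^2\le L\sum_{k\ne j}\|y_k\|_{S_j}^2$. Hence $K\|y_j\|_{S_j}^2\le L\sum_k\|y_k\|_{S_j}^2$. Sum over $j$ and divide by $K$. ∎

We next solve a $2\times2$ problem. Let $e=(1,0)^\top$. For a Hermitian $2\times2$ matrix $\Sigma\succeq0$, define
$$F(\Sigma)=\max\big\{|e^*\Sigma(I+\Gamma)^{-1}e|:\ m\Sigma\preceq\Gamma\preceq M\Sigma\big\}.$$

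**Lemma 3.** *Let $\Sigma$ have diagonal entries $s,c>0$, and write $|\Sigma_{12}|^2=\tau sc$ with $\tau\in[0,1]$. For $\rho\ge s/(1+ms)$ and $j\in\{m,M\}$, put*
$$\chi_j=\rho\Big(\frac1s+j\Big)-1,\qquad \psi_j=\tau\Big(\frac{\chi_j}{c}+\frac{\rho j}{s}\Big)+(1-\tau)\Big(\frac1c+j\Big)\chi_j.$$
*Then $F(\Sigma)\le\rho$ if and only if*
$$4\psi_m\psi_M\ge(M-m)^2\tau(1-\tau).\tag{8}$$
*The function $F$ is continuous. For real $\Sigma$, the maximum is attained by a real $\Gamma$.*

*Proof.* Conjugating by a diagonal unitary matrix, we may assume $\Sigma$ is real. Set
$$B_j=(I+j\Sigma)^{-1},\qquad \nu_j=e^*\Sigma B_je\ge0,\qquad \Delta=B_m-B_M=(M-m)\Sigma B_mB_M.$$
Inversion reverses the semidefinite order, so $(I+\Gamma)^{-1}$ ranges over all matrices between $B_M$ and $B_m$. These are exactly
$$\tfrac12(B_m+B_M)+\tfrac12\Delta^{1/2}W\Delta^{1/2},\qquad W=W^*,\quad\|W\|\le1.$$
It follows that
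$$F(\Sigma)=\tfrac12(\nu_m+\nu_M)+\tfrac12\|\Sigma e\|_\Delta\|e\|_\Delta.$$
The maximum is attained when $W$ is the identity or a real reflection aligning $\Delta^{1/2}e$ with $\Delta^{1/2}\Sigma e$. The formula also shows continuity.

These two vectors have inner product $\nu_m-\nu_M$ and Gram determinant $|\Sigma_{12}|^2\det\Delta$. Thus $F(\Sigma)$ is the larger root $\rho$ of
$$4(\rho-\nu_m)(\rho-\nu_M)=|\Sigma_{12}|^2\det\Delta=\frac{(M-m)^2s^2c^2\,\tau(1-\tau)}{\pi_m\pi_M},\tag{9}$$
where $\pi_j=\det(I+j\Sigma)$. Using $\det\Sigma=(1-\tau)sc$, we compute
$$\pi_j=\tau(1+js+jc)+(1-\tau)(1+js)(1+jc),$$
$$\pi_j\nu_j=s+j\det\Sigma=\tau s+(1-\tau)s(1+jc).$$
Hence $\pi_j(\rho-\nu_j)=sc\,\psi_j$.

For $\rho\ge s/(1+ms)$ we have $\chi_j\ge0$, so $\psi_j\ge0$ and $\rho\ge\nu_j$. Such a $\rho$ is at least the larger root of (9) exactly when the left side of (9) is at least the right side. This is (8). ∎

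**The extremal $2\times2$ matrices.** Let $\Sigma_\tau$ have diagonal entries $1/u$ and $L/u$, and off-diagonal entries $\sqrt{\tau L}/u$. For $\rho\ge1/(u+m)$, substitution gives $L\psi_j=\tau ug_j+(1-\tau)h_j$.

Inequality (8) is automatic at $\tau\in\{0,1\}$. For other $\tau$, put $y=\tau/(1-\tau)$. By the AM–GM inequality,
$$\inf_{y>0}\frac{4(yug_m+h_m)(yug_M+h_M)}{y}=4u\Big(\sqrt{g_mh_M}+\sqrt{g_Mh_m}\Big)^2=\Phi(\rho)^2.$$
So (8) holds for every $\Sigma_\tau$ exactly when $\Phi(\rho)\ge L(M-m)$. Since $F(\Sigma_0)=1/(u+m)$, we obtain
$$\max_{0\le\tau\le1}F(\Sigma_\tau)=\rho_\star.\tag{10}$$

At $\rho=\rho_\star$ and fixed $\tau$, each $\psi_j$ is nonnegative and nondecreasing in $1/s$ and $1/c$ on the region $1/s\ge u$. Lemma 3 therefore gives
$$F(\Sigma)\le\rho_\star\qquad\text{whenever }0<s\le1/u\text{ and }0\le c\le L/u.\tag{11}$$
The case $c=0$ is checked directly: then $\Sigma$ and $\Gamma$ are diagonal, and $F(\Sigma)=s/(1+ms)\le1/(u+m)$.

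**Upper bound.** Let $\mathbf Qx=\mu x$ with $\mu\ne0$ and $0\ne x\in\mathbb C^{Kd}$. Put
$$\mathbf J=I_K\otimes(\bar S+D),\qquad \mathbf A_0=\mathbf A-I_K\otimes D,$$
so that
$$\mu(\mathbf J+\mathbf A_0)x=\Pi\mathbf Sx.\tag{12}$$
Choose $v_1$ in the range of $\Pi$ and $v_2$ in its kernel, each of $\mathbf J$-norm one, such that $x=E\zeta$ for $E=[v_1\ v_2]$ and some $\zeta\in\mathbb C^2$. Since $\mathbf J$ commutes with $\Pi$, we have $E^*\mathbf JE=I$. Also $E^*\Pi=ee^*E^*$.

Set $\Sigma=E^*\mathbf SE$ and $\Gamma=E^*\mathbf A_0E$. By (3), $m\Sigma\preceq\Gamma\preceq M\Sigma$. Multiplying (12) by $E^*$ gives
$$\mu(I+\Gamma)\zeta=ee^*\Sigma\zeta.$$
Thus $\mu$ is the nonzero eigenvalue of a rank-one matrix, and $\mu=e^*\Sigma(I+\Gamma)^{-1}e$.

We have $I_K\otimes\bar S\preceq\mathbf J/u$. The blocks of $v_1$ are equal, so $\Sigma_{11}=v_1^*(I_K\otimes\bar S)v_1\in(0,1/u]$. The blocks of $v_2$ sum to zero, so Lemma 2 gives $\Sigma_{22}\le L/u$. By (11), $|\mu|\le\rho_\star$.

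**Attainment.** By (10) and Lemma 3, there are real $\Sigma=\Sigma_\tau$ and $m\Sigma\preceq\Gamma\preceq M\Sigma$ such that $\mu=e^\top\Sigma(I+\Gamma)^{-1}e$ has modulus $\rho_\star$. In $\mathbb R^K$, with standard basis $(e_k)$, let
$$z=\mathbf 1/\sqrt K,\qquad w_k=\sqrt{K/L}\,(e_k-\mathbf 1/K),\qquad U_k=[z\ w_k].$$
Then $U_k^\top U_k=I$, $\operatorname{avg}w_k=0$ and $\operatorname{avg}w_kw_k^\top=(I-zz^\top)/L$. Define
$$S_k=u\,U_k\Sigma U_k^\top,\qquad A_k=u\,U_k\Gamma U_k^\top+\ell I.$$
These satisfy $\bar S=I$, and (3) holds with $D=\ell I$. Since $(A_k+I)U_k=u\,U_k(I+\Gamma)$ and $z=U_ke$,
$$Tz=\operatorname{avg}U_k\Sigma(I+\Gamma)^{-1}e=\mu z.$$
This proves equality for $d=K$. For $d>K$, append a diagonal block on which $S_k=I$ and $A_k=(\ell+m)I$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Change coordinates so that $\bar S=I$. Then $\|S_k\|\le K$ and $\operatorname{avg}\operatorname{tr}S_k=d$, so $\operatorname{avg}\|S_k\|\le n$. Let $Tz=\mu z$ with $z\in\mathbb C^d$ a unit vector. Put
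$$x_k=(I+A_k)^{-1}z,\qquad y_k=x_k-\frac z{2u},\qquad s_k=z^*S_kz.$$
We have $\operatorname{avg}s_k=1$ and $\mu=\operatorname{avg}z^*S_kx_k$.

The hypothesis gives $z^*x_k=x_k^*(I+A_k)x_k\ge u\|x_k\|^2+m\|x_k\|_{S_k}^2$. Completing the square,
$$u\|y_k\|^2+m\|x_k\|_{S_k}^2\le\frac1{4u}.\tag{13}$$
By Cauchy–Schwarz and $\|S_kz\|^2\le\|S_k\|s_k$,
$$|\mu|^2\le\operatorname{avg}s_k\|x_k\|_{S_k}^2,\qquad \Big|\mu-\frac1{2u}\Big|^2=|\operatorname{avg}z^*S_ky_k|^2\le n\operatorname{avg}s_k\|y_k\|^2.$$
Multiply (13) by $s_k$ and average. With $\rho=|\mu|$, the reverse triangle inequality yields
$$\frac un\Big(\rho-\frac1{2u}\Big)^2+m\rho^2\le\frac1{4u}.$$
This rearranges to $4u\rho\,(\rho(u+nm)-1)\le n-1$, which proves (4).

**Sharpness.** Suppose first that $d\ge K$. For every finite $M$, the extremal design of Theorem 1 belongs to the present class and has spectral radius at least $1/(u+m)$. Fix $\rho$ with $1/(u+m)\le\rho<\rho_\infty$, so that $4u\rho g_m<L$. As $M\to\infty$,
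$$\frac{\Phi(\rho)}M\to2\sqrt{uL\rho g_m}<L.$$
Hence $\rho_\star>\rho$ for large $M$, and the supremum is $\rho_\infty$.

If $d\ge2$ divides $K$, use this construction with $d$ entities and repeat each one $K/d$ times. This leaves $\bar S$ and $T$ unchanged. If $d=1$, take $S_k=1$ and $A_k=\ell+m$. ∎

### A.4 Proof of Theorem 3

If $a=0$, apply Theorem 2 with $m=r/b$ and $\ell=0$. Condition (5) becomes $r>b(n-1)/(4n)$. The right side is at most $r_K$, with equality when $d\ge K$. Both claims follow.

Now let $a>0$. The hypothesis is (3) with $m=r/b$, $M=r/a$, $\ell=0$ and $D=0$. The extremal design of Theorem 1 also has $D=0$. It therefore suffices to show that $1-\rho_\star$ has the sign of $r-r_K$.

Since $1>1/(1+m)$ and $\Phi$ is continuous and strictly increasing, $1-\rho_\star$ has the sign of $\Phi(1)-L(M-m)$. At $\rho=1$ we have $g_j=Kj$ and $h_j=j(1+Lj)$. Multiplying the difference by $ab/r$ gives
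$$\phi(r)=2\sqrt K\Big(\sqrt{b(a+Lr)}+\sqrt{a(b+Lr)}\Big)-L(b-a),$$
which is strictly increasing on $[0,\infty)$. We use the identities
$$4Kr_K=L(a+b)-2(K+1)\sqrt{ab},\qquad (K+1)^2=L^2+4K.$$

If $r_K<0$, then $L^2(b-a)^2=L^2(a+b)^2-4L^2ab<16Kab$. So $\phi(0)>0$, and $\phi(r)>0$ for every $r>0$.

If $r_K\ge0$, then $2Lb\ge L(a+b)\ge2(K+1)\sqrt{ab}$, so $L\sqrt b\ge(K+1)\sqrt a$. Squaring both sides verifies
$$2\sqrt{K(a+Lr_K)}=L\sqrt b-(K+1)\sqrt a,$$
$$2\sqrt{K(b+Lr_K)}=(K+1)\sqrt b-L\sqrt a.$$
Substitution gives $\phi(r_K)=0$, and monotonicity completes the proof. ∎

### A.5 Proof of Theorem 4

Put $a'=a/r$, $b'=b/r$ and $\omega=(\sqrt{b'}-\sqrt{a'})^2<4$. Then $a'A_k\preceq S_{tk}\preceq b'A_k$. In particular $\operatorname{avg}A_k\succ0$, and we change coordinates so that $\operatorname{avg}A_k=I$.

For $x\in\mathbb R^{Kd}$, set $p=\operatorname{avg}A_kx_k$ and $N(x)=\operatorname{avg}\|x_k\|_{A_k}^2=r\|x\|_R^2$. Our Lyapunov function is
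$$V(x)=N(x)-\tfrac12\|p\|^2=\tfrac12\|p\|^2+\operatorname{avg}\|x_k-p\|_{A_k}^2.$$
It does not depend on $t$, and $N/2\le V\le N$.

Fix $t$, and write $H=\bar S_t$, $f=\operatorname{avg}S_{tk}x_k$ and $x'=\mathbf Q_tx$. Thus $(A_k+H)x'_k=f$ and $0\prec H\preceq b'I$.

**The publishing step.** Write $S_{tk}=A_k^{1/2}Z_kA_k^{1/2}$ with $a'I\preceq Z_k\preceq b'I$, taking $Z_k=a'I$ on the kernel of $A_k$. Then
$$\big(Z_k-\sqrt{a'b'}\,I\big)^2-\omega Z_k=(Z_k-a'I)(Z_k-b'I)\preceq0.$$
Since $\operatorname{avg}A_k(x_k-p)=0$, every $v\in\mathbb R^d$ satisfies
$$\begin{aligned}
v^\top f&=v^\top Hp+\operatorname{avg}v^\top\big(S_{tk}-\sqrt{a'b'}A_k\big)(x_k-p)\\
&\le\|Hv\|\,\|p\|+\sqrt\omega\,\operatorname{avg}\|v\|_{S_{tk}}\|x_k-p\|_{A_k}\\
&\le\sqrt{v^\top(2H^2+\omega H)v}\;\sqrt{V(x)}.
\end{aligned}$$
Taking $v=(2H^2+\omega H)^{-1}f$ gives
$$f^\top(2H^2+\omega H)^{-1}f\le V(x).\tag{14}$$

**The training step.** Let $\bar x=\operatorname{avg}x'_k$ and $p'=\operatorname{avg}A_kx'_k=f-H\bar x$. By convexity,
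$$N(x')=\bar x^\top f-\operatorname{avg}\|x'_k\|_H^2\le\bar x^\top p'=(f-p')^\top H^{-1}p'.$$
Subtracting $\frac12\|p'\|^2$ and maximizing over $p'$, we get
$$V(x')\le f^\top H^{-1}p'-p'^\top\big(H^{-1}+\tfrac12I\big)p'\le f^\top(2H^2+4H)^{-1}f.\tag{15}$$

Combining (14) and (15) in an eigenbasis of $H$,
$$V(x')\le\sup_{0<\lambda\le b'}\frac{2\lambda+\omega}{2\lambda+4}\;V(x)=q^2V(x).$$
Iterating and using $N/2\le V\le N$ proves the bound on products.

**The noise.** By (1),
$$\varepsilon_t=\sum_{s=0}^t\mathbf Q_t\cdots\mathbf Q_{s+1}\zeta_s,$$
where $\zeta_0=\varepsilon_0$ and $\zeta_{sk}=(A_k+\bar S_s)^{-1}(r\xi_k+\eta_s)$ for $s\ge1$. With $R_k^+$ the pseudoinverse, the initial term satisfies $\mathbb E\|\varepsilon_{0k}\|_{R_k}^2=\mathbb E\,\xi_k^\top R_k^+\xi_k\le\sigma^2d$.

For $s\ge1$, let $G=A_k+\bar S_s$ and $B=G^{-1/2}A_kG^{-1/2}$, so $0\preceq B\preceq I$. The covariance of $r\xi_k+\eta_s$ is at most $\sigma^2(rA_k+\bar S_s/K)$. Therefore
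$$\mathbb E\|\zeta_{sk}\|_{R_k}^2\le\sigma^2\operatorname{tr}\Big(B^2+\frac{B(I-B)}{rK}\Big)\le\sigma^2d\Big(1+\frac1{4rK}\Big).$$
Minkowski's inequality and the bound on products now give the stated bound on $\mathcal E_t$.

**Sharpness.** If $r<(\sqrt b-\sqrt a)^2/4$, then $r<r_K$ for all large $K$. Theorem 3 supplies a divergent design in each dimension $d\ge K$, and Lemma 1 shows that its prediction error grows exponentially. ∎
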